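# Sharp conditions for the Gaussian approximation of weighted empirical processes indexed by rectangles

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The weights under which the one-dimensional empirical process converges weakly were found by CHIBISOV [7] and O'REILLY [22]. EINMAHL, RUYMGAART and WELLNER [10] solved the same problem in the $d$-dimensional cube; for general classes of sets see ALEXANDER [1]. For rectangles of volume at least $\gamma\log n/n$, the condition in [10] is $q(\sigma)/\sqrt{\sigma\log(1/\sigma)}\to\infty$ as $\sigma\downarrow0$, whatever the dimension. This excludes the standard deviation $\sqrt\sigma$, for which there is no bounded limit. In dimension one such weights are handled by the weighted approximations of CSÖRGŐ, CSÖRGŐ, HORVÁTH and MASON [8] and MASON and VAN ZWET [19]. There the empirical process is close to a Brownian bridge even in weighted norms in which neither stays bounded.

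We determine when this is possible for rectangles in any dimension. We assume a density bounded away from $0$ and $\infty$, non-decreasing weights that are at least a multiple of $\sqrt\sigma$, and volumes at least $\gamma\log n/n$. The answer is the same for $d=1,2,3,4$, and changes from $d=5$ on.

The earlier couplings have uniform error $n^{-1/2}\log n$ for $d=1$ (KOMLÓS, MAJOR and TUSNÁDY [16]) and $n^{-1/2}(\log n)^2$ for $d=2$ (TUSNÁDY [24], localized to quadrants by CASTELLE and LAURENT-BONVALOT [6]; the preprint [5] states the exponent $3/2$). For $d\ge3$, MASSART [20] and RIO [23] obtain $n^{-1/(2d)}$ up to logarithms. KÖNIG, MUNK and WERNER [17] reach polylogarithmic scales, but they approximate a scan statistic and not the process.

We now fix the notation. Let $\mathscr R$ be the class of half-open rectangles in $(0,1]^d$ and $|R|$ the volume of $R$. Let $X_1,\dots,X_n$ be i.i.d. with law $F$ on $(0,1]^d$, having a density $f$ with

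$$b^{-1}\le f\le b\qquad\text{for some } b<\infty. \tag{1.1}$$

Write $U_n\{R\}=n^{1/2}(\hat F_n\{R\}-F\{R\})$, where $\hat F_n$ is the empirical measure. A *coupling* is a joint realization of the sample and of a continuous centered Gaussian process $B_n$ with covariance $F\{R\cap R'\}-F\{R\}F\{R'\}$. Couplings are chosen separately for each $n$. The cutoffs $a_n$ and the weights $q_n$ satisfy, for some $\gamma,c_0>0$,

$$\gamma\log n/n\le a_n\le1,\qquad q_n\text{ is non-decreasing and }q_n(\sigma)\ge c_0\sqrt\sigma\ \text{ on }[a_n,1]. \tag{1.2}$$

Our main result (Theorem 4.1) is that couplings with

$$\sup_{|R|\ge a_n}|U_n\{R\}-B_n\{R\}|/q_n(|R|)\to_p0 \tag{1.3}$$

exist if and only if both

$$n^{1/2}q_n(a_n)/\log n\to\infty \tag{1.4}$$

and

$$\sup_{a_n\le\sigma\le1}\frac{(\log n)^{d-1}}{\sigma}\exp\Big(-\frac{\lambda q_n^2(\sigma)}{\sigma}\Big)=o(n\log n)\qquad\text{for all }\lambda>0. \tag{1.5}$$

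Condition (1.4) comes from the skewness of the binomial law. The expression in (1.5) is essentially the contribution of one dyadic scale to the integral in Inequality 3.1 of [10]. It measures the number of rectangles on which the Gaussian process is not small against the weight. This number has to be small compared with $n\log n$, the order of the number of relevant binary digits in the sample.

For $q_n(\sigma)=\sqrt\sigma$ the two conditions reduce to

$$na_n/(\log n)^{\max(2,\,d-2)}\to\infty. \tag{1.6}$$

For $d\ge3$ this cannot be obtained by dividing an unweighted bound by the weight. Indeed, HUANG, LIN, WANG and PANG [13], improving on BECK [3], show that the unweighted error is at least of order $n^{-1/2}(\log n)^{d-3/2}$. That route would therefore require $na_n/(\log n)^{2d-3}\to\infty$.

Throughout we put

$$L=\log n,\qquad \Delta=L^{\max(2,d-2)},\qquad \varphi(m)=\big(m\log(1+\sqrt{\Delta/m})\big)^{1/2}.$$

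The function $\varphi(m)/m^{1/4}$ increases, $\varphi(m)/m^{1/2}$ decreases, and

$$\varphi(m)\le(\Delta m)^{1/4},\qquad L(1+m/\Delta)^{1/4}+L^{1/2}m^{1/4}\le C(L+\varphi(m)). \tag{1.7}$$

Sections 2 and 3 construct, under (1.1), a single coupling whose error is $O_P(n^{-1/2}(L+\varphi(n|R|)))$ simultaneously on all rectangles. Section 4 contains the characterization.

Several ingredients are borrowed. Transport along an interpolation, with a velocity given by a conditional expectation, is used by LEDOUX, NOURDIN and PECCATI [18] and BONIS [4]. Successive absorption of summands into a Gaussian vector is used by ZHAI [25]. Soft thresholding comes from DONOHO and JOHNSTONE [9]. Our treatment of products of likelihood ratios is modelled on moment estimates for multiplicative chaos (KAHANE [15]), and our use of hypercontractivity on the checkerboard estimate of GUERRA, ROSEN and SIMON [12]. The necessity of (1.5) is a local counting argument in the spirit of [3] and [13].

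In Sections 2 and 3, $C$ and $c$ are positive constants depending only on $d$, $b$ and the constant $M$ below. We always take $n$ sufficiently large. An event is *negligible* if its probability is $O(n^{-10d})$. For a Poisson process $N$, the centered process is denoted by $\bar N$.

## 2. Inequalities for a thresholded Haar expansion

In this section $\mu$ is $\tau$ times Lebesgue measure on $(0,1]^d$, where $1\le\tau\le n$, and $\nu$ is a measure with $\nu\le M\mu$. Norms and inner products of functions on the cube refer to $\mu$. Put

$$\eta=\frac1{4d},\qquad\delta=\frac{\eta}{10d},\qquad\beta=\Big\lfloor\frac{\delta\log_2L}{d}\Big\rfloor,\qquad L_1=\frac L{\log L}.$$

Let $K$ be the least integer $\ge\log_2n$ such that $\beta$ divides $K+1$. Then $L\le K\le2L$. For $k\in\{0,\dots,K\}^d$, a *$k$-cell* is a dyadic rectangle with sides $2^{-k_i}$. Its measure is $v(k)=\tau2^{-k_1-\dots-k_d}$. A *grid rectangle* is a rectangle whose vertices lie in $2^{-K}\mathbf Z^d$.

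We begin with a partition of the scales. Divide $\{0,\dots,K\}^d$ into cubes of side $\beta$, and treat a cube with upper corner $u$ as follows.

- If $v(u)<L^{1-2\delta}$, it is *discarded*. All its points then have $v(k)\le L^{1-\delta}$.
- If $L^{1-2\delta}\le v(u)<L^{3/2}$, the whole cube is a *fine layer*.
- If $v(u)\ge L^{3/2}$, each of its points is a *coarse layer*.

Let $\mathsf E_j$ denote averaging over the dyadic intervals of length $2^{-j}$, with $\mathsf E_{-1}=0$. For a layer $I=\prod[l_i,u_i]$ put

$$v_I=v(u),\qquad P_I=\bigotimes_{i=1}^d(\mathsf E_{u_i}-\mathsf E_{l_i-1}),$$

and call the $u$-cells the *cells of $I$*. A *block* $\alpha$ of $I$ is a pair $(I,Q_\alpha)$, where $Q_\alpha$ is a dyadic rectangle with sides $2^{-(l_i-1)_+}$. We write $\alpha\in I$ and $v_\alpha=v_I$. The rectangle $Q_\alpha$ consists of at most $L^\delta$ cells of $I$, and of at most $2^d$ if $I$ is coarse.

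The operators $P_\alpha=1_{Q_\alpha}P_I$ are orthogonal projections onto mutually orthogonal spaces $H_\alpha$. Put $P=\sum P_\alpha$ and $H=\bigoplus H_\alpha$. These projections also act on signed measures and on white noise. The kernel $e_\alpha(x)=P_\alpha\delta_x$ vanishes for $x\notin Q_\alpha$, is constant in $x$ on each cell of $I$, and satisfies

$$\|e_\alpha(x)\|_1\le2^d,\qquad\|e_\alpha(x)\|_2^2\le1/v_\alpha,\qquad\langle y,e_\alpha(x)\rangle=y(x)\quad(y\in H_\alpha). \tag{2.1}$$

Order the layers so that $J\prec I$ implies $v_J\ge v_I$. Let $|I-J|$ be the $\ell^1$-distance between their upper corners. Within distance $j\ge1$ of a given layer there are at most $Cj^d$ layers. At most $Cj^{d-1}$ of them have a given value of $v_J$, and at most $C(1+j/\log L)^d$ are fine. If $J\preceq I$, then $\sum_i(u_i(I)-u_i(J))_+\ge|I-J|/2$. Hence

$$\mu(D\cap D')\le2^{-|I-J|/2}v_J\qquad\text{for cells }D\text{ of }I\text{ and }D'\text{ of }J\preceq I. \tag{2.2}$$

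Finally put

$$\ell(m)=\Big(1+\frac{\log_+m}{\log L}\Big)^d,\qquad h(m)=1+(1\wedge m)^{1/2}\big(L_1+L^{1-\delta}\log^{2d+1}(e+m)\big).$$

**Lemma 2.1.** *Let $R$ be a grid rectangle, $m=\mu(R)$, $c_\alpha=\|P_\alpha1_R\|_\infty$ and $g_R=1_R-P1_R$. Then $\sum_{\alpha\in I}c_\alpha\le2^d$ for every layer $I$, and*

$$\sum_\alpha c_\alpha\varphi(v_\alpha)\le C\varphi(m),\qquad L^{1-\delta}\sum_\alpha c_\alpha(\log v_\alpha)^d\le Ch(m), \tag{2.3}$$

$$\sum_{\alpha\text{ fine}}c_\alpha\le C(1\wedge m)^{1/2}\ell(m),\qquad\|g_R\|_\infty\le C\ell(m),\qquad\|g_R\|_2^2\le Ch(m). \tag{2.4}$$

**Proof.** Let $R$ have sides $2^{-r_i}$ and put $s(k)=\sum_i(r_i-k_i)_+$. Consider the projection associated as above with any box of scales having upper corner $k$. Looking at each coordinate separately, we see that the projection of $1_R$ is bounded by $2^{-s(k)}$ and vanishes on all but $2^d$ blocks. Moreover,

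$$\sum_i|k_i-r_i|=2s(k)+\log_2(m/v(k)),\qquad s(k)\ge\log_2(v(k)/m). \tag{2.5}$$

Grouping the $k$ by the integer part of $s(k)$ gives

$$\sum_{k:\,v(k)=v}2^{-s(k)}\le C\min(1,m/v)\,(1+|\log(m/v)|)^d. \tag{2.6}$$

The values of $v$ form a geometric progression, and $\varphi(v)\le\varphi(m)\max((v/m)^{1/2},(v/m)^{1/4})$. Summation over $v\ge L^{1-2\delta}$ yields (2.3).

By (2.5), at most $C(1+i)^d\ell(m)$ undiscarded cubes have $s(u)<i+1$, and all undiscarded cubes have $s(u)\ge\log_2(1/m)$. The sum of $2^{-s(u)}$ over these cubes is therefore at most $C(1\wedge m)^{1/2}\ell(m)$. This gives the first two bounds in (2.4).

For the last bound, use $\|g_R\|_2^2\le m$ if $m\le L^{1-\delta}$. Otherwise use (2.6) and $\|g_R\|_2^2\le C\sum_{v(k)\le L^{1-\delta}}v(k)2^{-s(k)}$. ∎

We next introduce the random variables. Let $G$ be white noise with control measure $\mu$. The $G_\alpha=P_\alpha G$ are independent standard Gaussian vectors in the spaces $H_\alpha$. Put

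$$\Psi(t)=\int_0^t\min(1,(s/L_1)^d)\,ds.$$

For fine $\alpha$ let $\Gamma_\alpha\in H_\alpha$ have density proportional to $\exp(-\Psi(\|y\|_1))$. For coarse $\alpha$ let $\Gamma_\alpha=0$. These vectors are independent of each other and of $G$. For $a,t\ge0$,

$$Ee^{\Psi(\|\Gamma_\alpha\|_1)/2}\le2^{L^\delta},\qquad t\le L_1+\Psi(t),\qquad a\Psi'(t)\le\tfrac12\Psi(t)+CL_1(a/L_1)^{d+1}. \tag{2.7}$$

The first bound follows by scaling, since $\Psi(t)/2\ge\Psi(t/2)$ and $\dim H_\alpha\le L^\delta$. The third is Young's inequality, since $(d+1)\Psi\ge L_1(\Psi')^{(d+1)/d}$.

With a constant $A$ to be chosen below, define

$$\omega_\alpha=L^{1-\delta}+A\varphi(v_\alpha),\qquad T_\alpha(y)=(1-\omega_\alpha/\|y\|_1)_+\,y\quad(y\in H_\alpha).$$

The map $T_\alpha$ is 3-Lipschitz for $\|\cdot\|_1$ and moves each point by at most $\omega_\alpha$. It sends the ball of radius $\omega_\alpha$ to $0$ and is injective outside that ball.

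Fix $t\in[0,1]$. Let $S=S_t$ be the sum of a centered Poisson process with intensity $t\nu$ and a white noise with control measure $(1-t)\nu$, independent of each other and of $(G,\Gamma)$. Define $Y=Y_t\in H$ by

$$Y_\alpha=T_\alpha(P_\alpha S+G_\alpha+\Gamma_\alpha). \tag{2.8}$$

All estimates below are uniform in $t$. We write $E_S$ for conditional expectation given $S$, and $\|\cdot\|_{(p)}$ for the conditional $L^p$-norm. Given $S$, the $Y_\alpha$ are independent.

Let $p_\alpha(s,y)$ be the density of $T_\alpha(s+G_\alpha+\Gamma_\alpha)$. The reference measure is a unit atom at $0$ plus the image under $T_\alpha$ of Lebesgue measure outside the ball. If $\alpha$ is the block of $J$ containing $x$, and $0\le w\le1$, put

$$\rho_{J,w}(x)=\frac{p_\alpha(P_\alpha S+we_\alpha(x),Y_\alpha)}{p_\alpha(P_\alpha S,Y_\alpha)},\qquad z_J(x)=E(G_\alpha(x)\mid S,Y_\alpha).$$

The shift $e=we_\alpha(x)$ can be attributed either to $G_\alpha$ or, for fine $\alpha$, to $\Gamma_\alpha$. Thus

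$$\rho_{J,w}(x)=E\big(\exp\zeta\mid S,Y_\alpha\big),\qquad\zeta=\langle G_\alpha,e\rangle-\|e\|_2^2/2, \tag{2.9}$$

$$\rho_{J,w}(x)=E\big(\exp\{\Psi(\|\Gamma_\alpha\|_1)-\Psi(\|\Gamma_\alpha-e\|_1)\}\mid S,Y_\alpha\big)\qquad(J\text{ fine}). \tag{2.10}$$

By (2.9), $z_J(x)$ is the derivative of $\rho_{J,w}(x)$ at $w=0$. By Prékopa's theorem, $p_\alpha(\cdot,y)$ is log-concave, also for $y=0$. These facts, Jensen's inequality in (2.9), and (2.10) give

$$0\le wz_J(x)-\log\rho_{J,w}(x)\le1/(2v_J),\qquad|z_J(x)|\le2^d\ \text{ for fine }J. \tag{2.11}$$

Put $\Theta_J(x,p)=\sup_w\log E_S\,\rho_{J,w}(x)^p\ge0$. The first inequality says that a unit mass added at $x$ has a limited effect on the law of $Y$. It is here that the exponent $d-2$ enters.

**Inequality 2.1.** *Let $A=A(d,M)$ be sufficiently large, and put $p_j=400dL/j$. Outside a negligible event determined by $S$, we have for all $x$, all layers $I$ and all integers $j\in[\log L,dK]$*

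$$\sum_{J:\,|J-I|\le j}\Theta_J(x,p_j)\le L. \tag{2.12}$$

**Proof.** Write $p=p_j$ and note that $p\ge2$. The constants in this proof do not depend on $A$. By (2.9), $\Theta_J\le p^2/(2v_J)$.

Suppose first that $j\le L^\eta$. The coarse layers contribute at most $Cj^dp^2L^{-3/2}\le CL^{3/4}$. By convexity, the exponent in (2.10) is at most $2^d\Psi'(\|\Gamma_\alpha\|_1)$. So (2.7) gives, for fine $J$,

$$\Theta_J\le L^\delta+CL_1(\log L/j)^{d+1}.$$

The fine layers therefore contribute at most $Cj^dL^\delta+CL_1=o(L)$. This proves (2.12) for these $j$.

From now on let $j>L^\eta$, so that $p\le CL^{1-\eta}$. Let $\alpha\in J$ contain $x$, and put $v=v_J$ and $\pi=P(Y_\alpha\ne0\mid S)$. We claim that

$$\Theta_J\le C\,\frac{p^2}{v}\,\min\big(1,\ \pi^{1/2}\exp(Cp^2/v)\big). \tag{2.13}$$

We may assume $\pi\le1/2$. The convex function $\Phi(y)=y^p-1-p(y-1)$ satisfies $0\le\Phi(y)\le p^2(y-1)^2(1\vee y)^p$ for $y\ge0$. Also $E_S\rho^p-1=E_S\Phi(\rho)$ for $\rho=\rho_{J,w}(x)$. By (2.9) and the inequalities of Jensen and Cauchy–Schwarz,

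$$E_S\Phi(\rho)1_{\{Y_\alpha\ne0\}}\le\pi^{1/2}\|\Phi(\exp\zeta)\|_{(2)}\le C\pi^{1/2}(p^2/v)\exp(Cp^2/v).$$

On $\{Y_\alpha=0\}$, the difference $\rho-1$ equals $-(1-\pi)^{-1}E_S[(\exp\zeta-1)1_{\{Y_\alpha\ne0\}}]$. Its modulus is at most $C(\pi/v)^{1/2}$, so this event contributes no more than the last bound. This proves (2.13).

Put

$$\kappa_J=L^{2-\eta}/v_J+A\log(1+\sqrt{\Delta/v_J}).$$

For large $A$ and every Borel set $O$,

$$P\big(\|P_\alpha(1_OS)\|_1>\omega_\alpha/4\big)+P\big(\|G_\alpha+\Gamma_\alpha\|_1>\omega_\alpha/2\big)\le Ce^{-\kappa_J}. \tag{2.14}$$

To see this, note that $\|P_\alpha(1_OS)\|_1$ is the maximum of $S(1_OP_\alpha\varepsilon)$ over the sign patterns $\varepsilon$ on the cells of $Q_\alpha$, and that $|P_\alpha\varepsilon|\le2^d1_{Q_\alpha}$. By Bernstein's inequality, each of these variables exceeds $\omega_\alpha/4$ with probability at most

$$\exp\{-c\min(\omega_\alpha^2/\mu(Q_\alpha),\,\omega_\alpha)\}.$$

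The same holds with $G$ in place of $1_OS$.

For coarse $\alpha$ the number of patterns is bounded. Moreover $c\,\omega_\alpha^2/\mu(Q_\alpha)\ge\kappa_J$ when $A$ is large, and $\kappa_J\le2L^{1/2}=o(\omega_\alpha)$. For fine $\alpha$ there are at most $2^{L^\delta}$ patterns, and

$$L^{1/4}\le\kappa_J\le2L^{2-\eta}/v\le2L^{1-\eta+2\delta}.$$

Since $(d+3)\delta<\eta$, the three quantities

$$\omega_\alpha^2/\mu(Q_\alpha)\ge L^{2-3\delta}/v,\qquad\omega_\alpha\ge L^{1-\delta},\qquad\Psi(\omega_\alpha/4)\ge cL^{1-(d+1)\delta}$$

are then of larger order than $\kappa_J+L^\delta$. Together with (2.7) this proves (2.14).

Let $a_J(x)$ be the indicator of $\|P_\alpha S\|_1>\omega_\alpha/2$. Since $p^2/v_J=o(\kappa_J)$, (2.13) and (2.14) imply

$$\Theta_J(x,p)\le Cp^2\big(e^{-\kappa_J/4}+a_J(x)\big)/v_J. \tag{2.15}$$

It remains to bound the sum of the $a_J(x)/v_J$. It suffices to consider one $x$ from each of the at most $n^{2d}$ cells of the grid. Let $O_x$ be the union of all dyadic rectangles, of any side lengths, that contain $x$ and have $\mu$-measure less than $2^{-L^{2\delta}}$. At most $CL^d$ of them are maximal, so $\mu(O_x)\le CL^d2^{-L^{2\delta}}$.

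A Poisson variable with mean $y$ is at least $i$ with probability at most $y^i$. Hence, outside a negligible event, each $O_x$ contains at most $CL^{1-2\delta}$ Poisson points. By the argument with sign patterns, we may also assume that the Gaussian part of $1_{O_x}S$ contributes at most 1 to each $\|P_\alpha(1_{O_x}S)\|_1$. Then $\|P_\alpha(1_{O_x}S)\|_1\le\omega_\alpha/4$, and so

$$a_J(x)\le a'_J:=1\{\|P_\alpha(1_{O_x^c}S)\|_1>\omega_\alpha/4\}.$$

The variable $a_J'$ depends only on the restriction of $S$ to $Q_\alpha\setminus O_x$. Consider the layers with $v_J\le L^{d+2}$. A point $x'\notin O_x$ belongs to at most $k_0=\lceil CL^{2d\delta}\rceil$ of the corresponding $Q_\alpha$. Indeed, the smallest dyadic rectangle containing $x$ and $x'$ has measure at least $2^{-L^{2\delta}}$. This leaves at most $CL^{2\delta}$ choices for each side of $Q_\alpha$, and each rectangle serves at most $2^d$ layers.

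We use FINNER's inequality [11]: if the $W_J\ge0$ are functions of independent variables, and each variable enters at most $k_0$ of them, then $E\prod W_J\le\prod(EW_J^{k_0})^{1/k_0}$. Take $W_J=\exp(\theta_Ja_J'/k_0)$ with $\theta_J=L^{2-\eta}/(2v_J)\le\kappa_J/2$. By (2.14), $\log EW_J^{k_0}\le C\theta_Je^{-\kappa_J/2}$. For any fixed set of these layers, Markov's inequality now gives

$$\sum\theta_Ja_J'\le C\sum\theta_Je^{-\kappa_J/2}+20dk_0L$$

with probability at least $1-n^{-20d}$. For $v_J>L^{d+2}$ we have $\kappa_J\le1$, so that $a_J\le2e^{-\kappa_J/2}$ trivially.

Take a union bound over $x,I,j$ and insert the result in (2.15). Outside a negligible event,

$$\sum_{|J-I|\le j}\Theta_J\le C\,\frac{L^2}{j^2}\Big(j^{d-1}\sum_v v^{-1}(1+\sqrt{\Delta/v})^{-A/4}+k_0L^{\eta-1}\Big).$$

Here $v$ runs through a geometric progression of ratio 2. Since $(1+y)^{A/4}\ge(1+Ay/12)^3$ for $A\ge12$, the sum over $v$ is at most $C/(A^2\Delta)$. The definition of $\Delta$ gives $L^2j^{d-3}/\Delta\le CL$. The right side is therefore at most $CL/A^2+CL^{1-\eta+2d\delta}$, which is less than $L$ for large $A$ and $n$. ∎

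We now fix $A$. For $\alpha\in I$ define

$$\Lambda_{I,w}=\rho_{I,w}\prod_{J\prec I}\rho_{J,1},\qquad Z_{I,w}=wz_I+\sum_{J\prec I}z_J,$$

$$V_\alpha=\int_0^1\!\!\int_{Q_\alpha}e_\alpha(x)\big(\Lambda_{I,w}(x)-1-Z_{I,w}(x)\big)\,\nu(dx)\,dw\ \in H_\alpha. \tag{2.16}$$

In Section 3 these vectors will give the velocity with which the law of $Y_t$ moves.

**Inequality 2.2.** *There is a random variable $r\ge0$ with $Er\le Cn^{-2}$ and, for each grid rectangle $R$, a random variable $\Xi_R\ge0$ such that, in the notation of Lemma 2.1,*

$$\sum_\alpha c_\alpha\|V_\alpha\|_1\le\Xi_R+r,\qquad\log E\exp\big(c\,\Xi_R/\ell(m)\big)\le Ch(m). \tag{2.17}$$

**Proof.** Fix $\alpha\in I$ and put $j_I=40\log_2v_I\ge\log L$. Call $J\preceq I$ *near* if $|J-I|\le j_I$, and *far* otherwise. Let $\Lambda^\circ$ and $Z^\circ$ be the parts of $\Lambda_{I,w}$ and $Z_{I,w}$ formed by the near layers. List the far layers by increasing distance from $I$. Then

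$$\Lambda_{I,w}-1-Z_{I,w}=(\Lambda^\circ-1-Z^\circ)+\sum_{J\text{ far}}\big(\Lambda^{(J)}(\rho_{J,1}-1)-z_J\big), \tag{2.18}$$

where $\Lambda^{(J)}$ is the product of $\Lambda^\circ$ and the factors listed before $J$.

*The far layers.* Condition on an $S$ satisfying (2.12). Let $J$ be far, $j=|J-I|$ and $p=p_j$. We have

$$\|z_J(x)\|_{(p)}\le\sqrt{p/v_J},\qquad\|\rho_{J,1}(x)-1\|_{(p)}\le C\sqrt{p/v_J}\,\|\rho_{J,1}(x)\|_{(p)}.$$

The second bound is trivial for $p>v_J$ and follows from (2.9) otherwise. By conditional independence and (2.12), the $J$-th term of (2.18) has conditional $L^p$-norm at most

$$C\sqrt{p/v_J}\,e^{L/p}\le C\sqrt{p/v_J}\,2^{j/20}$$

for every $x$ and $w$.

Integrate this term over $w$ and over a cell $D\subset Q_\alpha$ of $I$. Split the integral along the sets $D\cap Q_{\alpha'}$, $\alpha'\in J$. Given $S$ and the coordinates of $Y$ in the other layers, the pieces are independent and centered. By (2.2),

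$$\sum_{\alpha'\in J}\mu(D\cap Q_{\alpha'})^2\le v_IL^\delta v_J2^{-j/2}.$$

Apply the Marcinkiewicz–Zygmund inequality, whose constant is $C\sqrt p$, and add over the cells of $Q_\alpha$. The contribution of $J$ to $\|V_\alpha\|_1$ then has conditional $L^p$-norm at most

$$CL^{2\delta}p\,v_I^{1/2}\,2^{-j/5}\le v_I^42^{-j/5}\le2^{-j/10}.$$

It exceeds $2^{-j/20}$ with conditional probability at most $2^{-pj/20}=2^{-20dL}\le n^{-13d}$. There are at most $n^3$ pairs $(\alpha,J)$. So, outside a negligible event, the far layers together contribute at most $C$ to each $\|V_\alpha\|_1$.

*The near layers.* Each $z_J(x)$ is a conditional expectation of a centered normal variable with variance at most $1/v_J$. Outside a negligible event, therefore, $|z_J|\le C\sqrt{L/v_J}$ everywhere, for all $J$. The coarse near layers then contribute at most

$$Cj_I^d\big(L/\max(v_I,L^{3/2})\big)^{1/2}\le1$$

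to $|Z^\circ|$. Fine near layers occur only if $I$ is fine. In that case $j_I\le C\log L$, so their number is bounded. By (2.11),

$$|Z^\circ|\le C,\qquad0\le Z^\circ-\log\Lambda^\circ\le Cj_I^d/v_I.$$

Hence $|\Lambda^\circ-1-Z^\circ|\le C((Z^\circ)^2+j_I^d/v_I)$.

Define a seminorm on $H$ by

$$\mathcal N(g)^2=\sum_I\sum_{\alpha\in I}c_\alpha\int_0^1\Big\|1_{Q_\alpha}\Big(wP_Ig+\sum_{J\prec I,\ J\text{ near}}P_Jg\Big)\Big\|_2^2\,dw,$$

and put $z=E(PG\mid S,Y)$. The preceding bounds and (2.3) show that, outside a negligible event $\Omega_0$ which does not depend on $R$,

$$\sum_\alpha c_\alpha\|V_\alpha\|_1\le C\mathcal N(z)^2+Ch(m)=:\Xi_R.$$

By orthogonality and (2.4), the fine $I$ contribute at most $C\ell(m)\|g\|_2^2$ to $\mathcal N(g)^2$. For coarse $I$ and $J\preceq I$, (2.2) gives $\|1_{Q_\alpha}P_Jg\|_2\le C2^{-|I-J|/4}\|P_Jg\|_2$. By the Cauchy–Schwarz inequality, the coarse $I$ thus contribute at most

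$$C\sum_{I,J}2^{-|I-J|/4}\|P_Jg\|_2^2\le C\|g\|_2^2.$$

So $\mathcal N$ has Lipschitz constant at most $C\ell(m)^{1/2}$. Also, by (2.1) and (2.3),

$$E\mathcal N(PG)^2\le CL^\delta\sum_\alpha c_\alpha(\log v_\alpha)^d\le Ch(m).$$

Gaussian concentration yields $\log E\exp(c\mathcal N(PG)^2/\ell(m))\le Ch(m)$. Jensen's inequality transfers this bound from $PG$ to $z$.

Finally put $r=2^d1_{\Omega_0}\sum_\alpha\|V_\alpha\|_1$. Since $E_S\Lambda_{I,w}(x)=1$, we always have $E_S\sum\|V_\alpha\|_1\le n^2$. When (2.12) holds, its case $j=dK$ gives $\|\Lambda_{I,w}(x)\|_{(2)}\le n^d$. The conditional $L^2$-norm of $\sum\|V_\alpha\|_1$ is then at most $n^{d+2}$. Therefore $Er\le Cn^{2-10d}+Cn^{d+2-5d}\le Cn^{-2}$. ∎

## 3. A weighted approximation for rectangles

We first absorb a Poisson process into a white noise whose intensity is at least comparable. Until the last part of the proof of Theorem 3.1, only the values of the processes on the cells of the grid are used.

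**Lemma 3.1.** *Let $\mu,\nu$ be as in Section 2. On one probability space one can construct a white noise $G$ with control measure $\mu$, a Poisson process $N$ with intensity $\nu$ independent of $G$, a white noise $G'$ with control measure $\mu+\nu$, and variables $\xi_R\ge0$ with the following properties. With probability at least $1-1/n$, for all grid rectangles $R$ and $m=\mu(R)$,*

$$|G(R)+\bar N(R)-G'(R)|\le C\varphi(m)+\xi_R. \tag{3.1}$$

*Moreover, for each $R$,*

$$\log E\exp\big(c\,\xi_R/\ell(m)\big)\le Ch(m). \tag{3.2}$$

**Proof.** Let $\chi$ be smooth with compact support in $H$. Put $T=(T_\alpha)$ and $\psi(s)=E\chi(T(s+PG+\Gamma))$. The function $\psi$ is smooth with bounded derivatives. Write $e_I(x)=\sum_{\alpha\in I}e_\alpha(x)$ and $e=e(x)=\sum_Ie_I(x)$. The generators of the Poisson and Gaussian parts of $S_t$ give

$$\frac d{dt}E\chi(Y_t)=\int E\Big[\psi(s+e)-\psi(s)-\partial_e\psi(s)-\tfrac12\partial_e^2\psi(s)\Big]_{s=PS_t}\nu(dx).$$

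With $e_{I,w}=we_I+\sum_{J\prec I}e_J$, the expression in brackets equals

$$\sum_I\int_0^1\big(\partial_{e_I}\psi(s+e_{I,w})-\partial_{e_I}\psi(s)-\partial_{e_{I,w}}\partial_{e_I}\psi(s)\big)\,dw.$$

The derivative of $T$ at $s+PG+\Gamma$ exists almost surely. It is a function $\mathcal A(y)$ of the value $y$ of $T$, because it vanishes on the blocks with $y_\alpha=0$ and $T_\alpha$ is injective otherwise. It is block diagonal, and each block has norm at most 3 for $\|\cdot\|_1$. Changing the density, we get

$$\partial_{e_I}\psi(PS+e_{I,w})=E_S\big[\langle\nabla\chi(Y),\mathcal A(Y)e_I\rangle\Lambda_{I,w}(x)\big].$$

The other two terms have the same form, with $1$ and $Z_{I,w}(x)$ in place of $\Lambda_{I,w}(x)$. Thus, with $V=(V_\alpha)$,

$$\frac d{dt}E\chi(Y_t)=E\langle\nabla\chi(Y_t),\mathbf b_t(Y_t)\rangle,\qquad\mathbf b_t(y)=\mathcal A(y)E(V\mid Y_t=y). \tag{3.3}$$

By (2.9), $\sup_tE\|\mathbf b_t(Y_t)\|_2^2<\infty$.

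We apply the superposition principle ([2], Theorem 8.2.1). It states that a weakly continuous curve of probability laws on a Euclidean space, which solves the continuity equation (3.3) with a square integrable velocity, consists of the marginals of a random absolutely continuous solution of $\dot y(t)=\mathbf b_t(y(t))$. Take such a random path. By Inequality 2.2,

$$|\langle1_R,y(1)-y(0)\rangle|\le3\int_0^1E(\Xi_R\mid Y_t=y(t))\,dt+3\int_0^1E(r\mid Y_t=y(t))\,dt. \tag{3.4}$$

The first term satisfies (3.2) by Jensen's inequality. The second does not depend on $R$, and is at most 1 with probability at least $1-1/n$.

We have $Y_1=T(P(G+\bar N)+\Gamma)$, while $Y_0$ has the law of $T(PG'+\Gamma')$ with $\Gamma'$ a copy of $\Gamma$ independent of $G'$. Draw $(G,N,\Gamma)$ from its conditional law given the value $y(1)$, and $(G',\Gamma')$ from its conditional law given the value $y(0)$. The left side of (3.1) is then at most

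$$|\langle1_R,y(1)-y(0)\rangle|+2\sum_\alpha c_\alpha\omega_\alpha+\sum_\alpha c_\alpha(\|\Gamma_\alpha\|_1+\|\Gamma'_\alpha\|_1)+|G(g_R)|+|\bar N(g_R)|+|G'(g_R)|.$$

By (2.3), $\sum c_\alpha\omega_\alpha\le C\varphi(m)+Ch(m)$. By (2.7), $\log E\exp(\|\Gamma_\alpha\|_1/2)\le L_1$. Hence the sums involving $\Gamma$ and $\Gamma'$ satisfy (3.2), by (2.4) and Hölder's inequality. The last three terms satisfy (3.2) by the bounds on $g_R$ in (2.4). Finally, (3.2) is preserved, with other constants, when a bounded number of variables are added. ∎

The lemma will be used at each dyadic intensity. Adding separate uniform bounds for the steps would lose a factor $\log\log n$ at the critical volumes. We avoid this by passing only a fixed fraction of the Gaussian output of each step to the next one.

**Theorem 3.1.** *Let $d\in\mathbf N$ and assume (1.1). There are couplings such that*

$$\sup_{R\in\mathscr R}\frac{n^{1/2}|U_n\{R\}-B_n\{R\}|}{\log n+\varphi(n|R|)}=O_P(1). \tag{3.5}$$

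**Proof.** Choose $i_*$ with $6b\le n2^{-i_*}<12b$. Put $\nu_0=n2^{-i_*}F$. For $i\ge1$ let $\nu_i=2^{i-1}\nu_0$, and let $\mu_i$ be $2^{i-1}$ times Lebesgue measure. Then

$$\sum_{i=0}^{i_*}\nu_i=nF,\qquad6\mu_i\le\nu_i\le12b^2\mu_i,\qquad\mu_{i+1}\le(\mu_i+\nu_i)/3. \tag{3.6}$$

Start with a white noise $G_1$ with control measure $\mu_1$. For $i=1,\dots,i_*$, perform the following two operations, each with fresh randomness.

(a) Draw $N_i$, $G_i'$ and the $\xi_{i,R}$ from the conditional law, given $G=G_i$, of the construction of Lemma 3.1 for $(\mu_i,\nu_i)$.

(b) Given $G_i'$, split it as $G_{i+1}+W_i$, a sum of independent white noises with control measures $\mu_{i+1}$ and $\mu_i+\nu_i-\mu_{i+1}$.

Step $i$ depends on the past only through $G_i$, and $N_i$ is independent of $G_i$. So the $N_i$ are independent. By induction, $W_1,\dots,W_i,G_{i+1}$ are also independent. Add an independent Poisson process $N_0$ with intensity $\nu_0$ and an independent white noise $W_0$ with control measure $\nu_0-\mu_1$. Then

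$$N=\sum_{i=0}^{i_*}N_i,\qquad W=\sum_{i=0}^{i_*}W_i+G_{i_*+1}$$

are a Poisson process and a white noise, both governed by $nF$, and

$$\bar N-W=\sum_{i=1}^{i_*}(G_i+\bar N_i-G_i')+(\bar N_0-G_1-W_0). \tag{3.7}$$

The processes in the last bracket have bounded total intensity. That bracket is thus $O_P(1)$ uniformly over rectangles.

Fix a grid rectangle $R$, and put $m=n|R|$ and $\Pi_i=\exp(c\,\xi_{i,R}/(4\ell(m)))$. In this paragraph norms are moments on the probability space. By (3.6), the values of $G_i'$ and $G_{i+1}$ on the cells of the grid form independent Gaussian pairs with squared correlations at most $1/3$. In this situation NELSON's hypercontractive inequality [21] states that

$$\|E(g(G_{i+1})\mid G_i')\|_4\le\|g(G_{i+1})\|_2$$

for every $g$. With $g_i(G_i)=E(\prod_{k\ge i}\Pi_k\mid G_i)$, we obtain

$$\|g_i(G_i)\|_2\le\big\|\Pi_i\,E(g_{i+1}(G_{i+1})\mid G_i')\big\|_2\le\|\Pi_i\|_4\,\|g_{i+1}(G_{i+1})\|_2.$$

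Hence $E\prod\Pi_i\le\prod\|\Pi_i\|_4$.

Now $\mu_i(R)\le m2^{i-i_*}$, $i_*\le CL$ and $\log(e+m)\le C\log L\cdot\log(e+m/\Delta)$. So (3.2) gives

$$\log E\prod_i\Pi_i\le C\big(L+L_1\log(e+m)+L^{1-\delta}\log^{2d+2}(e+m)\big)\le CL\log^{2d+2}(e+m/\Delta).$$

Also $\ell(m)\le C\log^d(e+m/\Delta)$, and there are at most $n^{3d}$ grid rectangles. By Markov's inequality, with probability tending to one all of them satisfy

$$\sum_i\xi_{i,R}\le CL\log^{3d+2}(e+m/\Delta)\le C(L+\varphi(m)),$$

where we used (1.7). Since $\varphi(m)/m^{1/4}$ increases, $\sum_i\varphi(\mu_i(R))\le C\varphi(m)$. From (3.1) and (3.7) we conclude that

$$\max_{R\text{ grid}}|\bar N(R)-W(R)|/(L+\varphi(n|R|))=O_P(1). \tag{3.8}$$

Extend $N$ and $W$ from the grid to the whole cube by their conditional laws. Write $N=\sum_{i\le n'}\delta_{X_i}$, where $X_1,X_2,\dots$ are i.i.d. with law $F$ and independent of the Poisson variable $n'$. Define

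$$n^{1/2}B_n\{R\}=W(R)-F\{R\}W((0,1]^d).$$

Since $|R|\varphi(n)\le\varphi(n|R|)$, (3.8) remains true with numerator

$$\Big|\sum_{i\le n'}(1_R(X_i)-F\{R\})-n^{1/2}B_n\{R\}\Big|.$$

Replacing $n'$ by $n$ adds or removes $O_P(n^{1/2})$ centered terms. By Bernstein's inequality, applied given $n'$, their sum is $O_P(L+(n^{1/2}|R|L)^{1/2})$ uniformly over grid rectangles. This is covered by (1.7), because $n^{1/4}|R|^{1/2}\le(n|R|)^{1/4}$. Thus (3.5) holds on the grid.

An arbitrary rectangle is the disjoint union of a grid rectangle, possibly empty, and at most $2d$ rectangles, each lying in one of the $d2^K$ grid slabs of width $2^{-K}\le1/n$. The largest number of sample points in such a slab is $O_P(L)$. By Dudley's entropy bound and Gaussian concentration, the supremum of $n^{1/2}|B_n|$ over all rectangles lying in a slab is $O_P(L^{1/2})$. This proves (3.5). ∎

## 4. Weight functions and cutoffs

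**Theorem 4.1.** *Let $d\in\mathbf N$ and assume (1.1) and (1.2). There are couplings such that*

$$\sup_{|R|\ge a_n}|U_n\{R\}-B_n\{R\}|/q_n(|R|)\to_p0,\qquad\text{as }n\to\infty,$$

*if and only if both (1.4) and (1.5) hold. For $d\le4$, (1.4) implies (1.5).*

**Proof.** Put $w(m)=n^{1/2}q_n(m/n)$ for $na_n\le m\le n$. Under (1.4), uniformly in $m$,

$$(L^2/m)\exp(-\lambda w^2(m)/m)\le L^2/(\lambda w^2(m))\to0. \tag{4.1}$$

This proves the last assertion.

($\Leftarrow$) By Theorem 3.1 and (1.4), it suffices to show that $\varphi(m)/w(m)\to0$ uniformly. By (4.1) and (1.5), $(\Delta/m)\exp(-\lambda w^2(m)/m)\to0$ uniformly, for each $\lambda>0$. Fix $\lambda>0$ and $D>1$. For $m\le D\Delta$ and large $n$,

$$1+\sqrt{\Delta/m}\le2D\Delta/m\le\exp(\lambda w^2(m)/m),$$

so that $\varphi^2(m)\le\lambda w^2(m)$. For $m>D\Delta$, (1.7) and (1.2) give $\varphi^2(m)\le D^{-1/2}c_0^{-2}w^2(m)$. Now let $\lambda\downarrow0$ and $D\to\infty$.

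($\Rightarrow$) In this part constants may also depend on the sequences $a_n$ and $q_n$.

Suppose that (1.4) fails. Along a subsequence, $n^{1/2}q_n(a_n)\le CL$. By (1.2), then, $\gamma L\le na_n\le CL^2$. Take $\lfloor1/a_n\rfloor$ disjoint rectangles $R_i$ of volume $a_n$, and put

$$m_i=nF\{R_i\},\qquad\theta=\min(1,\gamma/b),\qquad t_i=(\theta Lm_i)^{1/2},\qquad y_i=t_i^3/m_i^2.$$

Then $\theta L\le t_i\le m_i$ and $y_i=\theta Lt_i/m_i\ge cL^{1/2}$. For $0\le x\le1$ we have $(1+x)\log(1+x)-x\le x^2/2-x^3/12$. Stirling's formula, applied to the binomial probability of $\lceil m_i+t_i\rceil$, therefore gives

$$P(n^{1/2}U_n\{R_i\}\ge t_i)\ge\exp(-\theta L/2+y_i/12-C\log L). \tag{4.2}$$

The variance of $n^{1/2}B_n\{R_i\}$ is at most $m_i$, so

$$P(n^{1/2}B_n\{R_i\}\ge t_i-\theta L/24)\le\exp(-\theta L/2+y_i/24). \tag{4.3}$$

Let $M_n$ and $M_n'$ count the $i$ for which the events in (4.2) and (4.3), respectively, occur. Then $EM_n\to\infty$ and $EM_n'=o(EM_n)$. Multinomial counts are negatively associated [14], so $\operatorname{Var}M_n\le EM_n$. Under every coupling, therefore, $P(M_n>M_n')\to1$. On this event some $i$ has

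$$n^{1/2}(U_n\{R_i\}-B_n\{R_i\})\ge\theta L/24,$$

which contradicts (1.3).

Suppose next that (1.5) fails. Then for some $\lambda>0$, along a subsequence, there are $\sigma=\sigma_n\in[a_n,1]$ such that

$$L^{d-1}/\sigma\ge c\,nL\exp(\lambda y^2),\qquad y=q_n(\sigma)/\sqrt\sigma. \tag{4.4}$$

Write $\sigma=\theta2^{-k}$ with $1/2<\theta\le1$ and $k$ an integer. By (1.2) and (4.4), $k$ is of order $L$.

Consider the tensor Haar functions of the box $(0,\theta]\times(0,1]^{d-1}$ that have mean zero in each coordinate and a support of volume $2^d\sigma$, on which they take the values $\pm1$. Their number is

$$n_*=2^{k-d}\binom{k-1}{d-1}\ge c\,nL\exp(\lambda y^2).$$

They are orthogonal for Lebesgue measure. Each is a signed sum of the indicators of $2^d$ rectangles of volume exactly $\sigma$. Let $\mathbf U,\mathbf B\in\mathbf R^{n_*}$ be the vectors of their integrals against $U_n$ and $B_n$.

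The vector $\mathbf U$ takes at most $(2^{dk}+1)^n\le e^{CnL}$ values. For $g$ with $\int g\,dx=0$, (1.1) gives $\operatorname{Var}g(X_1)\ge b^{-1}\int g^2dx$. So $\mathbf B$ is distributed as the sum of a vector of i.i.d. $N(0,2^d\sigma/b)$ variables and an independent vector.

If the supremum in (1.3) is at most $\varepsilon$, then $\|\mathbf B-\mathbf U\|_\infty\le2^d\varepsilon y\sqrt\sigma$. Take a union bound over the possible values of $\mathbf U$. Under any coupling, the probability of this event is at most

$$e^{CnL}P(|Z|\le C\varepsilon y)^{n_*}\le\exp\Big\{nL\Big(C-c\,e^{\lambda y^2}\log\frac1{P(|Z|\le C\varepsilon y)}\Big)\Big\}, \tag{4.5}$$

where $Z$ is standard normal.

The factor multiplying $c$ in (4.5) tends to infinity as $\varepsilon\downarrow0$, uniformly in $y$. For $y\le\varepsilon^{-1/2}$ it is at least $-\log P(|Z|\le C\sqrt\varepsilon)$. For $y>\varepsilon^{-1/2}$ and small $\varepsilon$ it is at least

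$$e^{\lambda y^2}P(|Z|>C\varepsilon y)\ge c\,e^{\lambda/(2\varepsilon)}.$$

Hence (4.5) tends to zero for some fixed $\varepsilon>0$, which again contradicts (1.3). ∎

For the standardized process no prior restriction on the cutoff is needed.

**Corollary 4.1.** *Assume (1.1) and let $0<a_n\le1$. There are couplings with*

$$\sup_{|R|\ge a_n}|U_n\{R\}-B_n\{R\}|/|R|^{1/2}\to_p0$$

*if and only if $na_n/(\log n)^{\max(2,d-2)}\to\infty$.*

**Proof.** Apply Theorem 4.1 with $q_n(\sigma)=\sqrt\sigma$. For the necessity, first replace $a_n$ by $a_n\vee(L/n)$. ∎

We also obtain the exact rate in an analogue of the approximation of [8].

**Corollary 4.2.** *Assume (1.1), and let $0\le\theta\le1/4$ and $\Delta=(\log n)^{\max(2,d-2)}$. There are couplings with*

$$\sup_{|R|\ge\Delta/n}|U_n\{R\}-B_n\{R\}|/|R|^{1/2-\theta}=O_P\big((\Delta/n)^\theta\big),$$

*and there are none for which $O_P$ can be replaced by $o_P$.*

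**Proof.** For $m\ge\Delta$, (1.7) gives $L+\varphi(m)\le2\Delta^\theta m^{1/2-\theta}$, so Theorem 3.1 yields the upper bound. Since $(\Delta/n)^\theta\sigma^{1/2-\theta}\le\sqrt\sigma$ for $\sigma\ge\Delta/n$, an $o_P$ bound would contradict Corollary 4.1 with $a_n=\Delta/n$. ∎

The weights $q_n(\sigma)=(\sigma(\log\log n)^s)^{1/2}$ show where the influence of the dimension ends. Let $a_n\ge\gamma\log n/n$. For $s>1$, condition (1.5) is automatic, and the criterion is $na_n(\log\log n)^s/(\log n)^2\to\infty$ in every dimension. For $s=1$ and $d\ge5$, the criterion is $na_n\ge(\log n)^{d-2-o(1)}$.
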